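# When Passivity-Based Adaptive Visual Tracking Is Possible: Necessary and Sufficient Conditions for Nonredundant Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which uncertain robot–camera kinematics admit passivity-based adaptive tracking. We take any compact family of smooth kinematic models on a bounded operating region and ask for one controller that makes every model strictly passive with respect to joint-servo and image disturbances. The storage function is of quadratic order in the tracking error. It may depend on the unknown parameters but not on the controller state.

For nonredundant robots, we prove that a finite-dimensional Lipschitz controller with bounded state can do this if and only if two conditions hold. The Jacobian must be a linearly parameterized matrix divided by a linearly parameterized positive scalar, as for a pinhole camera and its depth. In addition, one memoryless set-point law of bounded gain must make such storage functions decay exponentially for all the models. Sufficiency also holds for redundant robots, through a smooth adaptive controller that needs neither parameter projection nor any assumption on its estimates. Pinhole and fisheye cameras illustrate the two sides of the criterion.

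## I. Introduction

Image-based visual servoing is attractive because it promises accurate motion without accurate calibration. A rough model often suffices for a fixed target. Following a moving reference calls for an accurate feedforward, and adaptive control is the usual way to obtain one.

Adaptive Jacobian control [2] assumes a linearly parameterized Jacobian. A pinhole camera violates this assumption because the unknown depth appears in a denominator, a difficulty treated in [3]–[6]. Wang [1] showed that the kinematics is passive with a depth-weighted storage function, and so obtained tracking without inverting the estimated depth. Two hypotheses remain in [1]. The numerator and the depth are linear in the parameters, and the proof needs the estimated Jacobian to keep full rank. Recent designs such as [7] still invert an estimated Jacobian.

Adaptive control theory offers several sufficient conditions that weaken such hypotheses. There are designs for fractional [8], convex or concave [9], and monotone [10] parameterizations. For linear plants, an unknown gain matrix can be handled through the signs of its leading minors [11] or through generalized passivity [12], and a Hurwitz condition suffices for sliding-mode control [13]. Feedback passivation of a known plant is characterized in [14], and adaptive passivation is studied in [15]. These results do not say which uncertain kinematics can be passivated at all.

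In this paper we answer that question for nonredundant robots (Theorem 1). We assume no particular dependence on the parameters and no particular adaptation law. If a Lipschitz controller with bounded, finite-dimensional state passivates the family, then:

1. The Jacobian has the form "linear numerator over linear depth."
2. The set-point problem is already solvable without adaptation.

Conversely, these two properties yield a smooth adaptive tracking controller that keeps the separation property of [1].

The proofs borrow four ideas. Placing the denominator in the storage function comes from [1], [3], [8]. Testing a controller against mixtures of plants follows Blackwell [16]. Passing to a limiting zero-error motion is the method of the internal model principle [17], which is known to obstruct exact regulation under unstructured uncertainty [18]. The adaptation law is the exponential-weights rule [19]. To our knowledge, the necessity of the fractional form and the resulting characterization are new.

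In summary, the step from linear to depth-divided Jacobians is the last one available to this class of designs, and their adaptation supplies the feedforward without enlarging the set of plants that can be regulated. The necessity statements concern passivation as defined below. They do not exclude tracking by other means, such as switching [20] or storage functions that couple the plant and controller states.

## II. Kinematics and Dynamics

### A. Kinematics

Let $q\in\mathbb R^n$ be the joint position and $x\in\mathbb R^m$ the image feature vector, with $n\ge m$. The robot is *nonredundant* if $n=m$. For one point $r(q)$ seen by a pinhole camera with projection matrix $[D,b]$, one has [1], [3]

$$
z(q)\dot x=\mathcal N(x)\dot r,\qquad \mathcal N(x)=[I_2,-x]D,\qquad z=d_3^Tr+b_3, \tag{1}
$$

where $d_3^T$ is the last row of $D$. We study the general model

$$
\dot q=v+s,\qquad \dot x=B_\theta(q,x)\dot q+d. \tag{2}
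$$

Here $v$ is the joint velocity command, $s$ is the joint-servo error, and $\theta$ is an unknown element of a compact metric space $\Theta$. The disturbance $d$ enters where the virtual input of [1] does. In (1), any $d$ can be produced by moving the camera parallel to its image plane.

The desired trajectory $x_d$ is twice continuously differentiable, with bounded $\ddot x_d$ and with $|\dot x_d|\le\nu$ for a given $\nu>0$. Write

$$
e=x-x_d,\qquad p=(q,x_d),\qquad \sigma=(p,e).
$$

The operating region is $\mathcal O=\Omega\times\{|e|<\rho\}$, where $\Omega$ is bounded, open and connected, and $\rho>0$ need not be small.

A function is *smooth* on a closed set if it is smooth in a neighborhood of that set. Each $B_\theta(q,x_d+e)$ is assumed smooth on $\bar{\mathcal O}$, with its values and first derivatives continuous in $(\theta,\sigma)$. We write $B_\theta(p)$ for its value at $e=0$.

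The family may or may not have the following property.

*Property D (depth structure):* On $\bar\Omega$,

$$
B_\theta=\frac{J_\theta}{z_\theta},\qquad z_\theta>0,\qquad (z_\theta,J_\theta)=\sum_{j=1}^{n_a}a_j(\theta)\,(z_j,J_j),
$$

with finitely many continuous coefficients $a_j$, smooth scalars $z_j(p)$ and smooth matrices $J_j(p)$.

The model (1) has Property D. So does a model with several pinhole features, with $z_\theta$ the product of their depths.

### B. Dynamics

When torques can be commanded, we use the model

$$
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau \tag{3}
$$

with smooth coefficients and the standard properties [21]. The matrix $M$ is uniformly positive definite, $\dot M-2C$ is skew-symmetric, and $M\dot\zeta+C\zeta+g=Y_d(q,\dot q,\zeta,\dot\zeta)a_d$ for a known regressor $Y_d$ and a constant vector $a_d$.

## III. Adaptive Control

### A. Passivity of the Uncertain Kinematics

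A *storage family* is a collection

$$
V_\theta(\sigma)=\tfrac12e^TP_\theta(\sigma)e,\qquad P_\theta=P_\theta^T\succeq\lambda I,\quad\lambda>0,
$$

where $P_\theta$ has the same regularity as $B_\theta$. Along (2),

$$
\dot V_\theta=y_\theta^T(v+s)+h_\theta^T\dot x_d+(\nabla_eV_\theta)^Td, \tag{4}
$$

where

$$
y_\theta=\nabla_qV_\theta+B_\theta^T\nabla_eV_\theta,\qquad h_\theta=\nabla_{x_d}V_\theta-\nabla_eV_\theta .
$$

Put $S_\theta(p)=P_\theta(p,0)$ and $Q_\theta(p)=S_\theta(p)B_\theta(p)$. The first derivatives of $P_\theta$ and $B_\theta$ are uniformly bounded, so there is $L>0$ with

$$
|y_\theta-Q_\theta^Te|\le L|e|^2,\qquad |h_\theta+S_\theta e|\le L|e|^2. \tag{5}
$$

A *measured curve* is a locally Lipschitz curve $\sigma(t)$ in $\mathcal O$ whose component $x_d$ is a desired trajectory. A *controller* is a causal rule, independent of $\theta$, that assigns a command $v$ to each measured curve. The signals $v,s,d$ are measurable and locally bounded.

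*Definition 1:* A controller *passivates* the family, with storage $V_\theta$ and rate $\alpha>0$, if every closed-loop motion satisfies

$$
V_\theta(\sigma(t))-V_\theta(\sigma(0))+\alpha\int_0^t|e|^2\le\beta_\theta+\int_0^t\left[y_\theta^Ts+(\nabla_eV_\theta)^Td\right] \tag{6}
$$

while it remains in $\mathcal O$. The bias $\beta_\theta\ge0$ may depend on $\theta$, $\sigma(0)$ and the desired trajectory, but not on $s$, $d$ or $t$.

The bias accounts for the initial parameter-error term of the usual Lyapunov function. For example, the kinematic scheme of [1] satisfies (6) with $P_\theta=z_\theta I$ as long as its estimated Jacobian has full rank.

*Definition 2:* A controller is *speed-limited* if $|v|\le\bar v$ for one constant $\bar v$. It is *regular of order $N$* if

$$
\dot\eta=F(\eta,\sigma,\dot\sigma),\qquad v=U(\eta,\sigma,\dot x_d),
$$

where $\eta$ starts at a prescribed value and stays in a fixed compact set $H\subset\mathbb R^N$ for every measured curve. The maps $F,U$ are locally Lipschitz for $(\eta,\sigma)$ in a neighborhood of $H\times\bar{\mathcal O}$.

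Regular controllers are speed-limited. They may contain filters, observers, neural networks, oscillators and Lipschitz projections.

*Property R (memoryless regulation):* There are a storage family, a constant $c_k$, and a continuous law $k(\sigma)$ independent of $\theta$ such that

$$
|k|\le c_k|e|,\qquad y_\theta^Tk\le-|e|^2\quad\text{on }\bar{\mathcal O},\text{ for all }\theta. \tag{7}
$$

For constant $x_d$ and $s=d=0$, the law $v=k(\sigma)$ then makes every $V_\theta$ decay exponentially in $\mathcal O$.

A *mixture* $\mu$ is a finitely supported probability measure on $\Theta$. A subscript $\mu$ denotes the corresponding average, as in $y_\mu=\sum_i\mu_iy_{\theta_i}$.

*Proposition 1:* If a controller passivates the family, then every mixture and every measured curve satisfy

$$
\int_0^t\left(y_\mu^Tv+h_\mu^T\dot x_d+\alpha|e|^2\right)\le\beta_\mu. \tag{8}
$$

*Proof:* The curve determines $v$. For each $\theta$, the curve is a closed-loop motion under the inputs $s=\dot q-v$ and $d=\dot x-B_\theta\dot q$. Substitute (4) into (6) and average over $\mu$. ∎

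### B. Necessity of a Memoryless Regulator

*Proposition 2:* If a speed-limited controller passivates the family, then Property R holds with the same storage family. Moreover, with $c_0=\nu\lambda/(2\bar v)$,

$$
|Q_\mu(p)^T\xi|\ge c_0|\xi|\qquad\text{for all }\mu,\ p\in\bar\Omega,\ \xi\in\mathbb R^m. \tag{9}
$$

*Proof:* Fix $p_0=(q_0,x_0)\in\Omega$ and a unit vector $\xi$. For small $\epsilon>0$, consider the measured curve

$$
q=q_0,\qquad x_d=x_0+\epsilon\xi\sin(\nu t/\epsilon),\qquad e=-\epsilon\xi\cos(\nu t/\epsilon).
$$

By (5), the integrand in (8) is at least

$$
\epsilon\nu\lambda\cos^2(\nu t/\epsilon)-\epsilon\bar v\,|Q_\mu(p_0)^T\xi|-O(\epsilon^2).
$$

The time average of this expression cannot be positive. Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (9) on $\Omega$, and continuity extends it to $\bar\Omega$.

Next apply (8) to a constant curve. This gives $\bar v|y_\mu|\ge\alpha|e|^2$ on $\mathcal O$, and hence on $\bar{\mathcal O}$. From (5) and (9) we also have $|y_\mu|\ge c_0|e|-L|e|^2$. Use the second bound when $|e|\le c_0/(2L)$ and the first otherwise. Then $|y_\mu|\ge c|e|$ for a constant $c>0$ independent of $\mu$ and $\sigma$.

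Let $y_*(\sigma)$ be the point of least norm in the convex hull of $\{y_\theta(\sigma)\}$. This compact convex set varies continuously with $\sigma$, so $y_*$ is continuous. Also $y_\theta^Ty_*\ge|y_*|^2$ for all $\theta$. Hence $k=-|e|^2y_*/|y_*|^2$, extended by zero at $e=0$, satisfies (7) with $c_k=1/c$. ∎

### C. Necessity of a Depth

In this subsection $n=m$, and a regular controller of order $N$ passivates the family. The idea is that (8) forces the controller to learn the feedforward of every *mixture*, although a mixture is usually not a member of the family. Only $N$ states are available to store all these feedforwards.

Regard $w_\theta=(Q_\theta,S_\theta)$ as a pair of continuous matrix functions on $\bar\Omega$, with the supremum norm. Let $\mathcal W$ be the linear span of the $w_\theta$ and $\mathcal C$ their closed convex hull. By (9), every $w=(Q,S)\in\mathcal C$ has $Q$ uniformly invertible. Define

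$$
G_w=Q^{-1}S .
$$

Then $G_{w_\theta}=B_\theta^{-1}$, and $G_w$ is unchanged by positive scaling of $w$.

*Proposition 3:* For each $w\in\mathcal C$, the functions $S_\theta-Q_\theta G_w$, $\theta\in\Theta$, span a space of dimension at most $N$.

*Proof:* **Step 1: every mixture is learned.** Fix a smooth $T$-periodic curve $p(t)$ in $\Omega$ with $|\dot x_d|\le\nu$, and a mixture $\mu$. We claim that there is $\eta_\mu\in H$ such that the controller equations, started at $\eta_\mu$ and driven by $(p(t),0)$, produce

$$
v(t)=G_{w_\mu}(p(t))\,\dot x_d(t),\qquad0\le t\le T. \tag{10}
$$

The smooth functions $y_\mu,h_\mu$ vanish at $e=0$. By Hadamard's lemma and (5), $y_\mu=\mathcal Q(\sigma)^Te$ and $h_\mu=-\mathcal S(\sigma)^Te$, where $\mathcal Q,\mathcal S$ are smooth and equal $Q_\mu,S_\mu$ at $e=0$. Generate a measured curve $(p(t),e(t))$ by coupling the controller to

$$
\dot e=\epsilon\left(\mathcal Qv-\mathcal S\dot x_d\right),\qquad e(0)=0. \tag{11}
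$$

Inequality (8) becomes

$$
\frac{|e(t)|^2}{2\epsilon}+\alpha\int_0^t|e|^2\le\beta_\mu .
$$

The bias does not depend on $\epsilon$, so we may take $2\epsilon\beta_\mu<\rho^2$. The solution then exists for all time, $e\in\mathcal L_2$, and $\dot e$ is bounded. Hence $e\to0$.

Consider the restrictions of $(\eta,e)$ to the intervals $[jT,(j+1)T]$, shifted to $[0,T]$. They are uniformly bounded, have uniformly bounded derivatives, and solve the same differential equation. A subsequence therefore converges to a solution with $e\equiv0$. For that solution (11) reads $Q_\mu v=S_\mu\dot x_d$, which is (10).

**Step 2: counting dimensions.** Suppose that the functions $S_{\theta_i}-Q_{\theta_i}G_w$, $i=0,\dots,N$, are linearly independent. Independence persists under small changes of $w$, so we may assume that $w=(Q,S)$ comes from a mixture. For small $u\in\mathbb R^{N+1}$ put $w(u)=w+\sum_iu_iw_{\theta_i}$. The derivatives

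$$
\left.\frac{\partial G_{w(u)}}{\partial u_i}\right|_{u=0}=Q^{-1}\left(S_{\theta_i}-Q_{\theta_i}G_w\right)
$$

are linearly independent.

Evaluations of entries at points of $\Omega$ separate continuous matrix functions on $\bar\Omega$. We can therefore choose points $p_j\in\Omega$ and coordinate vectors $\zeta_j,\xi_j$ such that

$$
\Gamma(u)=\left(\zeta_j^TG_{w(u)}(p_j)\,\xi_j\right)_{j=0}^N
$$

is a local diffeomorphism at $0$. In particular, the small vectors $u$ with positive entries have an image of positive measure in $\mathbb R^{N+1}$. For these $u$, the pair $w(u)$ is a positive multiple of some $w_\mu$.

Since $\Omega$ is open and connected, there is a smooth periodic curve in $\Omega$ with $p(t_j)=p_j$ and $\dot x_d(t_j)=\nu_0\xi_j$. Slowing it down, which decreases $\nu_0>0$, ensures $|\dot x_d|\le\nu$. Drive the controller equations by $(p(t),0)$ from an initial state $\eta$ and set

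$$
\Lambda(\eta)=\left(\zeta_j^Tv(t_j)/\nu_0\right)_{j=0}^N .
$$

The map $\Lambda$ is locally Lipschitz on the open set of those $\eta\in\mathbb R^N$ whose solution lasts a full period. Its image in $\mathbb R^{N+1}$ therefore has measure zero. By Step 1 this image contains $\Gamma(u)$ for all small positive $u$, a contradiction. ∎

The space $\mathcal W$ may still be infinite-dimensional, since the weights $P_\theta$ are arbitrary. The next proof discards the part of $\mathcal W$ that carries no information about the Jacobians.

*Proposition 4:* Under the assumptions of this subsection, Property D holds.

*Proof:* For $p\in\Omega$, let $\mathcal U(p)\subset\mathbb R^{2m}$ be the span of the columns of all the matrices

$$
\begin{bmatrix}-G_w(p)\\ I\end{bmatrix},\qquad w\in\mathcal C .
$$

One such matrix has rank $m$, so $m+1$ suitable elements of $\mathcal C$ generate $\mathcal U(p)$.

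The tuples in $\mathcal C^{m+1}$ that generate $\mathcal U(p)$ form an open set. This set is also dense: along the segment from any tuple to a generating one, a suitable minor is a nonzero rational function of the segment parameter. By Baire's theorem, a single tuple $w^0,\dots,w^m$ generates $\mathcal U(p)$ for all $p$ in a countable dense subset of $\Omega$.

Define a bounded linear map on $\mathcal W$ by

$$
\mathcal T(Q,S)=\left(S-QG_{w^i}\right)_{i=0}^m .
$$

It has finite rank by Proposition 3. If $\mathcal T(Q,S)=0$, then $[Q(p),S(p)]$ annihilates $\mathcal U(p)$ on the dense subset. By continuity,

$$
\mathcal T(Q,S)=0\quad\Longrightarrow\quad SB_\theta=Q\ \text{ on }\bar\Omega,\text{ for every }\theta. \tag{12}
$$

Fix a linear right inverse $\mathcal R:\mathcal T(\mathcal W)\to\mathcal W$. Using a finite partition of unity $\{\phi_j\}$ on $\Theta$, approximate $w_\theta$ uniformly by $\bar w_\theta=\sum_j\phi_j(\theta)w_{\theta_j}$. Put

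$$
(Q'_\theta,S'_\theta)=\bar w_\theta+\mathcal R\mathcal T(w_\theta-\bar w_\theta).
$$

These pairs depend continuously on $\theta$ and lie in a finite-dimensional space of smooth functions. Their distance from $w_\theta$ is at most $(1+\|\mathcal R\mathcal T\|)\|w_\theta-\bar w_\theta\|$. For a fine enough partition, the symmetric matrix $S'_\theta$ is therefore positive definite.

The difference $(Q'_\theta,S'_\theta)-w_\theta$ lies in the kernel of $\mathcal T$. Since $S_\theta B_\theta=Q_\theta$, (12) gives $S'_\theta B_\theta=Q'_\theta$. Take

$$
z_\theta=\det S'_\theta,\qquad J_\theta=\operatorname{adj}(S'_\theta)\,Q'_\theta .
$$

Expanding these polynomial expressions gives the finite sum required by Property D. ∎

### D. The Adaptive Controller

Now let $n\ge m$, and assume Properties D and R.

We first adjust the storage family. With a fine partition of unity on $\Theta$, put

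$$
\Pi_\theta=\sum_j\phi_j(\theta)\frac{S_{\theta_j}}{z_{\theta_j}},
$$

and replace $P_\theta$ by $P_\theta+z_\theta\Pi_\theta-S_\theta$. The change and its first derivatives are uniformly small. Positive definiteness is preserved, and $y_\theta$ changes by at most $\epsilon|e|$, with $\epsilon$ as small as desired. After doubling $k$, (7) holds again. From now on all symbols refer to the adjusted family. Its pairs

$$
(Q_\theta,S_\theta)=(\Pi_\theta J_\theta,\ z_\theta\Pi_\theta)
$$

form a compact subset of a finite-dimensional space of smooth functions.

By (7), $|y_\mu|\ge|e|/c_k$ for every mixture. Letting $e\to0$ along a ray gives $|Q_\mu^T\xi|\ge|\xi|/c_k$. Enclose the convex hull of the pairs in a sufficiently close polytope, with vertices $(Q_i,S_i)$, $i=1,\dots,n_v$. Then, with $c_1=1/(2c_k)$, every probability vector $\pi$ satisfies

$$
|\hat Q^T\xi|\ge c_1|\xi|,\qquad\text{where }\hat Q=\sum_i\pi_iQ_i,\quad\hat S=\sum_i\pi_iS_i .
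$$

Thus $\hat Q^+=\hat Q^T(\hat Q\hat Q^T)^{-1}$ always exists. Let $c_2$ and $c_3$ be uniform bounds on $\|\hat Q\|$ and $\|\hat Q^+\hat S\|$.

Set $\rho_0=c_1^2/(2Lc_2)$. Choose a smooth function $\chi(e)\in[0,1]$ that equals $1$ for $|e|\le\rho_0/2$ and $0$ for $|e|\ge\rho_0$. Choose a polynomial $\tilde k$ so close to $k$ that $y_\theta^T\tilde k\le-|e|^2/2$ at the points of $\bar{\mathcal O}$ with $|e|\ge\rho_0/2$. The control law is

$$
v_a=\hat Q^+\hat S\dot x_d-\kappa\chi\hat Q^Te,\qquad v=v_a+\kappa(1-\chi)\tilde k, \tag{13}
$$

and the adaptation law is

$$
\dot\pi_i=\gamma\pi_i\Big(\ell_i-\sum_j\pi_j\ell_j\Big),\qquad\ell_i=e^T(Q_iv_a-S_i\dot x_d),\qquad\pi_i(0)=\frac1{n_v}. \tag{14}
$$

The weights remain positive and sum to one. The controller is therefore smooth and regular.

We can now state the main result.

**Theorem 1:** For $n=m$, the following are equivalent.

- **(a)** Some regular controller passivates the family (2), with some storage family.
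- **(b)** Properties D and R hold.
- **(c)** For some storage family, a smooth controller of the form (13)–(14) passivates (2) with any prescribed rate and any prescribed positive bias, when $\kappa$ and $\gamma$ are large enough.

For $n>m$, (b) implies (c), (c) implies (a), and (a) implies Property R.

*Proof:* Propositions 2 and 4 give the consequences of (a), and (c) clearly implies (a).

Assume (b) and fix $\theta$. Write $(Q_\theta,S_\theta)=\sum_i\pi_i^*(Q_i,S_i)$ for a constant probability vector $\pi^*$, and set

$$
E=\frac1\gamma\sum_i\pi_i^*\log\frac{\pi_i^*}{\pi_i}.
$$

Then $E\ge0$ and $E(0)\le\gamma^{-1}\log n_v$. By (13) and (14),

$$
\dot E=\sum_i\pi_i\ell_i-\sum_i\pi_i^*\ell_i=-\kappa\chi|\hat Q^Te|^2-e^T(Q_\theta v_a-S_\theta\dot x_d).
$$

By (5) and the choice of $\tilde k$,

$$
y_\theta^Tv+h_\theta^T\dot x_d\le e^T(Q_\theta v_a-S_\theta\dot x_d)+L|e|^2(|v_a|+\nu)-\tfrac\kappa2(1-\chi)|e|^2 .
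$$

We have $|v_a|\le c_3\nu+\kappa\chi c_2\rho_0$ and $Lc_2\rho_0=c_1^2/2$. Adding the two relations gives

$$
y_\theta^Tv+h_\theta^T\dot x_d+\dot E\le\Big[L\nu(c_3+1)-\tfrac\kappa2\min(1,c_1^2)\Big]|e|^2 .
$$

For large $\kappa$ the right side is at most $-\alpha|e|^2$. With (4),

$$
\dot V_\theta+\dot E\le-\alpha|e|^2+y_\theta^Ts+(\nabla_eV_\theta)^Td. \tag{15}
$$

Integration gives (6) with bias $\gamma^{-1}\log n_v$. ∎

The command (13) can be sent to an existing joint servo. It can also be combined, as in [1], with the torque law [21]

$$
\tau=-K_ss+Y_d(q,\dot q,v,\dot v)\hat a_d,\qquad\dot{\hat a}_d=-\Gamma_dY_d^Ts, \tag{16}
$$

where $K_s,\Gamma_d\succ0$ and $\dot v$ is computed using the measured velocities. Let $c_y$ satisfy $|y_\theta|\le c_y|e|$.

**Theorem 2:** Assume Properties D and R, and use the controller of Theorem 1(c). Let $d=0$, and suppose that $p(t)$ stays in a compact subset of $\Omega$. If $s$ is bounded, $\int|s|^2\le\Sigma$, and

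$$
V_\theta(\sigma(0))+\frac{\log n_v}{\gamma}+\frac{c_y^2\Sigma}{2\alpha}<\frac{\lambda\rho^2}{2}, \tag{17}
$$

then $|e|<\rho$ for all time and $e\to0$.

Under (3) and (16), the assumptions on $s$ hold with $\Sigma=V_1(0)/\lambda_{\min}(K_s)$, where

$$
V_1=\tfrac12s^TMs+\tfrac12(\hat a_d-a_d)^T\Gamma_d^{-1}(\hat a_d-a_d).
$$

In that case (17) also gives $\dot e\to0$.

*Proof:* By (15),

$$
\dot V_\theta+\dot E\le-\tfrac\alpha2|e|^2+\tfrac{c_y^2}{2\alpha}|s|^2 .
$$

Condition (17) therefore keeps $|e|$ bounded away from $\rho$, and $e\in\mathcal L_2$. Since $v$ and $s$ are bounded, so is $\dot e$. Hence $e\to0$.

Under (16), skew-symmetry gives $\dot V_1=-s^TK_ss$. This bounds $s$, $\hat a_d$ and $\int|s|^2$ as stated. The signals $\dot\sigma$, $\dot\pi$ and $\ddot x_d$ are bounded, so $\dot v$ is bounded. Equations (3) and (2) then bound $\ddot q$ and $\ddot e$. Barbalat's lemma gives $\dot e\to0$. ∎

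The hypothesis on $p(t)$ is a workspace condition on the real robot, like the positivity of the depth assumed in [1]. Nothing is assumed about the estimates.

*Remark 1:* Regularity cannot be dropped from (a). Under Property R alone, the discontinuous law $v=\kappa k/|e|$, with any bounded value at $e=0$, satisfies (6) for large $\kappa$. Thus Property R characterizes passivation by speed-limited controllers. For $n=m$, Property D is exactly the additional requirement for doing it with a regular one.

## IV. Examples

The following results are analytical, and no simulations are reported.

*Corollary 1:* Suppose that Property D holds and that there is a smooth gain $K(p)$ with $-B_\theta(p)K(p)$ Hurwitz for all $\theta$ and all $p\in\bar\Omega$. Then Theorem 1(c) holds for sufficiently small $\rho$.

*Proof:* Let $P_\theta(p)$ solve $P_\theta B_\theta K+K^TB_\theta^TP_\theta=4I$, and put $k=-Ke$. By (5), $y_\theta^Tk=-2|e|^2+O(|e|^3)$ uniformly. This gives (7) for small $\rho$. ∎

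The Hurwitz condition is the local exponential stability test for the classical law $v=-Ke$. For a pinhole camera and known arm kinematics, the restriction on $\rho$ disappears. Write

$$
D=\begin{bmatrix}A&x_c\\0&1\end{bmatrix}R,
$$

where $A$ is upper triangular with positive diagonal, $x_c$ is the principal point, and $R$ is a rotation. Let $u_1,u_2,u_3$ be the coordinate vectors.

*Corollary 2:* Consider any compact family of cameras (1) with positive depth on $\bar\Omega$. Suppose that:

- the map $r(q)$ is known, and $(\partial r/\partial q)W(q)=[u_1,u_2]$ for a smooth $W$;
- each $R$ has rotation angle at most $\vartheta$;
- each desired viewing ray is within an angle $\varphi$ of the optical axis.

If $\vartheta+\varphi<90^\circ$, then Theorem 1(c) holds for every $\rho$. The constant $90^\circ$ cannot be increased.

*Proof:* Put $\bar x=A^{-1}(x_d-x_c)$ and

$$
X=\mathcal N(x_d)[u_1,u_2]=A[I_2,-\bar x]R[u_1,u_2].
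$$

Then

$$
X_{22}=A_{22}\,(0,1,-\bar x_2)Ru_2,\qquad\det X=\det A\;(\bar x_1,\bar x_2,1)Ru_3 .
$$

Both are positive, because each inner product is between vectors at an angle of at most $\vartheta+\varphi$. By compactness, for $K=\operatorname{diag}(\epsilon,1)$ with $\epsilon>0$ small, $XK$ always has positive trace and determinant.

Let $\Pi(x_d)\succ0$ solve $\Pi XK+K^TX^T\Pi=2I$, and take $V_\theta=\frac12z^2e^T\Pi e$. For constant $x_d$, (1) gives $\frac{d}{dt}(ze)=\mathcal N(x_d)\dot r$. The law $k=-\kappa_0WKe$ therefore yields $y_\theta^Tk=-\kappa_0z|e|^2$, which is (7) for large $\kappa_0$.

For sharpness, take two cameras that are identical except for rolls of $\pm90^\circ$, and let the desired positions range over a small neighborhood of $x_c$. At $x_d=x_c$ we have $B_2=-B_1$, so

$$
Q_\mu=\big(\mu S_1-(1-\mu)S_2\big)B_1 .
$$

The symmetric factor passes from negative definite to positive definite as $\mu$ goes from $0$ to $1$. It is singular for some $\mu$, contradicting (9). ∎

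*Remark 2:* Corollary 2 needs matrix weights. Take $A=\operatorname{diag}(3,1)$ with roll $\psi$, and $A=\operatorname{diag}(1,3)$ with roll $-\psi$, where $\tan\psi=2$. At a common principal point, the two numerators $J_\theta$ sum to a matrix of rank one. No convex parameter region containing both cameras keeps the estimated Jacobian at full rank. By (9), no speed-limited controller passivates both with the scalar storage $\frac12z|e|^2$ of [1]. Corollary 2 nevertheless applies when $\varphi\le26^\circ$.

Finally, consider a planar Cartesian stage at unit distance from an equidistant fisheye camera:

$$
x=f\arctan(|q-b|)\,\frac{q-b}{|q-b|}.
$$

The unmeasured motion of the lateral camera position $b$ produces $d$. Eliminating $q-b$ gives (2) with a Jacobian $B_f(x)$, whose only unknown is the focal length $f\in[f_1,f_2]$. Assume $|x|<\pi f_1/2$ on $\bar{\mathcal O}$. The matrix $B_f$ is symmetric positive definite, so Property R holds with $P_f=I$.

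*Corollary 3:* If $0<f_1<f_2$, no regular controller of any order passivates this family, however short the interval is.

*Proof:* Suppose that one does. By Theorem 1, Property D holds with some number $n_a$ of coefficients. Choose $n_a+1$ points of $\Omega$ whose radii $\varrho_j=|x_d|$ are linearly independent over $\mathbb Q$. With $\omega=1/f$, the radial diagonal entries of $B_f$ at these points are

$$
g_j(\omega)=\frac{\cos^2(\varrho_j\omega)}{\omega}.
$$

By Property D they are values of $n_a+1$ rational functions of $n_a$ variables. They therefore satisfy a nonzero polynomial relation on an interval of $\omega$, and hence identically.

The functions $\omega^le^{ic\omega}$ are linearly independent for distinct pairs $(l,c)$. Hence $\omega$ and the functions $E_j=e^{2i\varrho_j\omega}$ are algebraically independent. Since $4\omega g_j=2+E_j+E_j^{-1}$, each $E_j$ is algebraic over $\mathbb C(\omega,g_j)$. The field generated by $\omega$ and the $g_j$ thus has transcendence degree $n_a+2$. The $g_j$ are therefore algebraically independent, a contradiction. ∎

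This obstruction concerns passivity under the inputs $s$ and $d$. It does not rule out tracking with a motionless fisheye camera.

## V. Conclusion

For nonredundant robots, a regular controller can passivate an uncertain visual kinematics exactly when the kinematics has a linearly parameterized numerator and depth and admits a memoryless regulator in the sense of Property R. Under these conditions a smooth adaptive controller achieves tracking within the operating region, with no assumption on its estimates.

The construction uses a known compact uncertainty set, and its order may be large. For redundant robots Property D is not necessary, since a joint with an arbitrary parameterization can be left unused. We have not found its exact replacement.
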